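# The Price of Low Noise in Neural Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for neural active learning improve as the low-noise exponent $\alpha$ grows, provided the data-dependent complexity $S^2=\mathbf h^\top H^{-1}\mathbf h$ of the target stays small. We show that these two requirements conflict, and we determine the conflict up to constant factors. Consider $T$ inputs with a density bounded above and below on the unit sphere of $\mathbb R^d$, $d\ge4$, where both classes have constant probability. For the ReLU tangent kernel, the least possible complexity is constant if $\alpha\le1$ and of order $T^{d(\alpha-1)/(d(\alpha-1)+3)}$ if $\alpha>1$. For a single target observed at all horizons, the optimal growth exponent is $1-\frac{2}{\alpha(d-1)}$ when $\alpha>1$, so it jumps at $\alpha=1$. We also find both exponents for the best bounded kernel, which may be chosen after seeing the unlabeled data, when the Bayes classifier is a random halfspace. For every $\alpha>1$, all four exponents tend to one as $d$ grows. As a tool, we characterize the expected tangent kernel complexity of every measurable target.

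## 1 Introduction

Active learning saves the most labels when few inputs are ambiguous. This is usually quantified by the exponent $\alpha$ of the Mammen–Tsybakov condition [5]. In parametric problems, a larger $\alpha$ gives both smaller regret and fewer queries.

Awasthi, Dann, Gentile, Sekhari and Wang [1] carried this picture over to wide neural networks. They do not fix a class of targets. Instead they measure the target on the observed inputs by $S^2=\mathbf h^\top H^{-1}\mathbf h$, where $H$ is the Neural Tangent Kernel (NTK) matrix. Up to logarithms, their regret and number of queries satisfy

$$R_T\lesssim \mathcal C^{\frac{\alpha+1}{\alpha+2}}\,T^{\frac1{\alpha+2}},\qquad N_T\lesssim \mathcal C^{\frac{\alpha}{\alpha+2}}\,T^{\frac2{\alpha+2}},\tag{1}$$

with $\mathcal C=L_H(L_H+S^2)$ and $L_H=\log\det(I+H)$. Ban et al. [2] later stated these rates with $\mathcal C=S^2$, for a multi-output version of $H$.

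In (1), $\alpha$ and $S$ appear as independent parameters, although they describe the same function. Low noise makes that function move quickly from one class to the other, and quick movement is expensive in a kernel norm. On the other hand, $S$ sees only $T$ points, so a sharp transition might hide between them. We therefore ask: *How simple can a target look on a sample if its labels have little noise?*

We answer this for inputs spread over the sphere. If $\alpha\le1$, the complexity can stay bounded. If $\alpha>1$, its least possible order is $T^\beta$, with $\beta$ as follows.

| | Target may depend on $T$ | One target for all $T$ (limsup) |
|---|---|---|
| ReLU NTK, any boundary | $\beta_1=\dfrac{d(\alpha-1)}{d(\alpha-1)+3}$ | $\beta_2=1-\dfrac{2}{\alpha(d-1)}$ |
| Best bounded kernel, random linear boundary | $\beta_3=\dfrac{(d-2)(\alpha-1)}{(d-1)(\alpha-1)+3}$ | $\beta_4=1-\dfrac{\alpha+2}{\alpha(d-1)}$ |

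The upper and lower bounds match without logarithmic factors. For $d=100$ and $\alpha=1.1$, the four exponents are about $0.77$, $0.98$, $0.76$ and $0.97$. Thus the curse of dimensionality enters (1) through $S$ as soon as $\alpha$ exceeds one, and changing the architecture does not remove it.

The first row rests on a two-sided formula for $\mathbb E S^2$ in terms of the smoothness of the target. For these input distributions, the formula supplies the link sought in the third direction listed at the end of [1].

## 2 Preliminaries and Notation

Let $\mu$ be the uniform probability measure on $\mathbb S^{d-1}$, with $d\ge4$. The inputs $x_1,x_2,\dots$ are i.i.d., and their density with respect to $\mu$ lies between two positive constants. The horizon is $T\ge2$.

A *target* is a measurable function $f(x)=\mathbb E[y\mid x]\in[-1,1]$, where $y\in\{\pm1\}$. As in [1], each input yields two vectors $(x_t,0)$ and $(0,x_t)$. The corresponding entries of $\mathbf h\in\mathbb R^{2T}$ are $(1+f(x_t))/2$ and $(1-f(x_t))/2$.

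Fix $c_0>0$ and $p_0\in(0,1/2]$. The class $\mathcal F_\alpha$ consists of the targets with

$$\mathbb P(|f(x)|<2\epsilon)\le c_0\epsilon^\alpha\quad(0<\epsilon<1/2),\qquad \mathbb P(f(x)>0)\ge p_0,\quad \mathbb P(f(x)<0)\ge p_0 .$$

The first condition is the low-noise condition of [1]. The other two say that both classes occur.

To define the NTK, put $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$. Starting from $\Sigma_1(u)=\Theta_1(u)=u$, set

$$\Sigma_{j+1}=\kappa_1(\Sigma_j),\qquad \Theta_{j+1}=\Theta_j\,\kappa_0(\Sigma_j)+\Sigma_{j+1},\qquad k_n=\tfrac12(\Theta_n+\Sigma_n).$$

The matrix $H$ of [1] is obtained by applying $k_n$ to the inner products of the $2T$ vectors. We fix a depth $n\ge3$ and write $S_T^2=\mathbf h^\top H^{-1}\mathbf h$.

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $f_\ell$ for the spherical harmonic component of degree $\ell$. The partial sums are $f_{\le L}$ and $f_{>L}$, and the Sobolev norms are $\|f\|_a^2=\sum_\ell(1+\ell)^{2a}\|f_\ell\|^2$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,n,\alpha,c_0,p_0$ and the density bounds.

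### 2.1 Related work

The closest antecedent is due to Audibert and Tsybakov [6, Proposition 3.4]. They show that a $\sigma$-Hölder regression function cannot cross $1/2$ inside the support of a regular marginal if $\alpha\min\{\sigma,1\}>1$. Our crossing argument starts from the same geometric observation. Their result does not bound $S_T$, which is finite even for discontinuous targets.

The quantity $S_T$ comes from [3, 4]. The possibility that (1) is vacuous is acknowledged in [1] and discussed in [8]. Deb et al. [7] make neural bandit bounds linear in $T$, for example by choosing the reward vector according to the eigenvectors of $H$. Our NTK lower bounds apply to every target in $\mathcal F_\alpha$.

Interpolation norms have been studied as scale estimates for Gaussian processes [9, 10]. Sharp inverse theorems for kernel interpolation are known for continuous targets at well-spread sites [11, 12]. Theorem 1 treats measurable targets at random sites, separately at each sample size. Its upper bound uses the disjoint bumps of Rakhlin and Zhai [13].

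Section 4 builds on the spectral and Grothendieck methods for margin complexity [14, 15]. Daniely, Linial and Shalev-Shwartz [16] used the behavior of spherical harmonics near the equator to limit kernel learning of halfspaces. As $\alpha\to\infty$, both $\beta_3$ and $\beta_4$ tend to $1-\frac1{d-1}$, twice the exponent in Alexander's discrepancy bound for halfspaces [17]. To our knowledge, the exponents for finite $\alpha$ are new.

## 3 The ReLU Tangent Kernel

We first identify what $S_T$ measures. All proofs are given in the appendix.

**Theorem 1.** *For every target $f$ and every $T$,*

$$\mathbb E S_T^2\asymp 1+\Phi_T(f),\qquad \Phi_T(f)=\sum_{\ell\ge0}\min\{1+\ell,\;T^{1/(d-1)}\}^d\,\|f_\ell\|^2 .$$

*In particular, for $0<\beta<\frac d{d-1}$, we have $\mathbb ES_T^2=O(T^\beta)$ if and only if $\|f_{>L}\|=O(L^{-\sigma})$, where $\sigma=\frac{d-(d-1)\beta}2$.*

The last condition defines the Besov space $B^\sigma_{2,\infty}$. The regime $S^2=O(T^\beta)$ discussed in [1] is therefore, in expectation, exactly a smoothness assumption.

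If $\alpha\le1$, then $\mathcal F_\alpha$ contains a smooth target, whose complexity is bounded (Lemma 6). This is no longer possible when $\alpha>1$.

**Theorem 2.** *Let $\alpha>1$. For every $f\in\mathcal F_\alpha$, every $T$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$S_T^2\ge c\left(\frac{T}{\log(2/\delta)}\right)^{\beta_1}.$$

*Conversely, for every $T$ there is $f\in\mathcal F_\alpha$ with $\mathbb ES_T^2\le CT^{\beta_1}$.*

The optimal target is a smooth ramp, corrected inside a thin slab so as to meet the noise condition. The slab is much thinner than the spacing of the sample, so the correction is cheap. At later horizons it becomes expensive, and the next theorem shows that this is unavoidable.

**Theorem 3.** *Let $\alpha>1$. For every $f\in\mathcal F_\alpha$, almost surely,*

$$\limsup_{T\to\infty}\,S_T^2/T^{\beta_2}\ge c .$$

*Conversely, there is one $f\in\mathcal F_\alpha$ with $\mathbb ES_T^2\le CT^{\beta_2}$ for all $T$.*

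The optimal exponent for a fixed target thus jumps from $0$ to $\frac{d-3}{d-1}$ as $\alpha$ passes one.

Now substitute Theorem 2 into (1), with the more favorable choice $\mathcal C=S_T^2$. For $\alpha\ge1$, the two right-hand sides are at least of order

$$T^{\,1-\frac{3(\alpha+1)}{(\alpha+2)(d(\alpha-1)+3)}}\qquad\text{and}\qquad T^{\,1-\frac{3\alpha}{(\alpha+2)(d(\alpha-1)+3)}} .$$

Both exponents *increase* with $\alpha$ and tend to one. The best that (1) can certify is therefore regret $T^{1/3}$ with $T^{2/3}$ labels, at $\alpha=1$.

The effect also shows in the labels actually requested. On the event used in its analysis, the basic algorithm of [1] makes at least $\min\{T,S_T^2\}$ queries (Lemma 9).

## 4 Arbitrary Kernels

One might hope to do better with another activation, a depth that grows with $T$, or features fitted to the unlabeled stream. We now allow all of these.

Let the marginal be $\mu$. A *halfspace family* is a jointly measurable family $(f_w)_{w\in\mathbb S^{d-1}}$ in $\mathcal F_\alpha$ such that $f_w(x)\langle w,x\rangle\ge0$ for all $w$ and $x$. No symmetry or smoothness is required. The target is $f_w$, where $w\sim\mu$ is independent of the inputs.

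A *kernel rule* produces a positive definite $2T\times2T$ matrix $H$. It may use $T$, the family, all the inputs and independent randomness, but not $w$. It is *bounded* if $H_{ii}\le1$ for all $i$. In this section $S_T^2$ and $L_H$ refer to this matrix, and probabilities include the draw of $w$.

**Theorem 4.** *Let $\alpha>1$.*

*(a) For every $T$, every halfspace family and every bounded rule, $S_T^2\ge c\,\delta\,T^{\beta_3}$ with probability at least $1-\delta$. For every $T$, some family and bounded rule have $\mathbb ES_T^2\le CT^{\beta_3}$.*

*(b) For every halfspace family and every sequence of bounded rules, $\limsup_T\mathbb ES_T^2/T^{\beta_4}\ge c$. Some family and sequence of bounded rules have $\mathbb ES_T^2\le CT^{\beta_4}$ for all $T$.*

A normalization is needed because enlarging $H$ reduces $S_T$. The complexity term of [1] charges for such scaling through $L_H$, and for that term we can drop the normalization.

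**Theorem 5.** *Let $\alpha>1$. For every halfspace family and every kernel rule, with probability at least $1-\delta$,*

$$L_H(L_H+S_T^2)\ge c\,\delta^2\,(T/\log T)^{2\beta_3}.$$

We have $2\beta_3>1$ exactly when $\alpha>1+\frac3{d-3}$. In that range, the bounds of [1] are asymptotically vacuous for every kernel rule. Yet these problems are easy: halfspaces under the uniform marginal can be actively learned with excess risk $\tilde O(N^{-(\alpha+1)/2})$ from $N$ labels [18].

## 5 Conclusions and Open Questions

We have determined the least complexity compatible with a given noise exponent, both for the ReLU NTK and for the best bounded kernel. When the inputs fill the sphere, cleaner labels eventually worsen any guarantee of the form (1).

The results have three limitations, each of which suggests a question.

1. The lower bound on the density matters. If the marginal thins out near the boundary, even a linear target can have a large $\alpha$. What is the trade-off for a given rate of thinning?
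2. Our constants depend on $d$. What happens when $d$ grows with $T$?
3. Kernel rules do not see the labels. Can features learned from labels restore the fast rates in (1)?

## A Appendix

Sections A.1 and A.2 prove the theorems. The published results we use are stated as (F1)–(F5) in Section A.3. Throughout, $D=d-1$, $s=d/2$ and $r=T^{-1/D}$.

### A.1 Proofs for Section 3

The inputs are almost surely distinct. Define

$$Q_t(u)=\min\{\|g\|_s^2:\ g(x_i)=u(x_i)\text{ for all }i\le t\}.$$

Then $\sqrt{Q_t(\cdot)}$ is a seminorm, and adding points cannot decrease it. Write $Q_t=Q_t(f)$, and let $g_t$ be the minimizer.

**Lemma 1.** $S_T^2\asymp1+Q_T$.

*Proof.* All the functions in the NTK recursion have nonnegative Taylor coefficients. The even coefficients of $\Theta_2$ are positive, as are the constant and linear coefficients of $\kappa_0(\Sigma_2)$. Hence every coefficient of $\Theta_3$ is positive. Since $\Theta_{j+1}$ dominates $\Theta_j/2$ coefficientwise, the same holds for $k_n$.

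In particular $q:=k_n(0)>0$, and the kernel $k_n-q$ has a positive eigenvalue in every degree (use the term $u^2$ for degree zero). The eigenvalues of $k_n$ lie between those of $\Theta_n/2$ and $\Theta_n$. By (F1), the RKHS norm of $k_n-q$ is therefore equivalent to $\|\cdot\|_s$.

Let $K=(k_n(\langle x_i,x_j\rangle))_{i,j\le T}$ and $\mathbf f=(f(x_t))_{t\le T}$. The diagonal blocks of $H$ equal $K$, and the off-diagonal blocks equal $q\mathbf 1\mathbf 1^\top$. Since $\mathbf h=\frac12(\mathbf 1,\mathbf 1)+\frac12(\mathbf f,-\mathbf f)$,

$$2S_T^2=\mathbf 1^\top(K+q\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1+\mathbf f^\top(K-q\mathbf 1\mathbf 1^\top)^{-1}\mathbf f .$$

The first term lies between $1/(k_n(1)+q)$ and $1/q$. The second is the least squared norm of an interpolant in the RKHS of $k_n-q$. ∎

**Lemma 2.** *For every $u\in L^2(\mu)$, $\mathbb EQ_T(u)\le Cr^{-d}\|u\|^2$.*

*Proof.* Let $\delta_t=\min\{1,\min_{i\ne t}|x_i-x_t|\}$. Fix a smooth $\zeta$ on $\mathbb R^d$ with $\zeta(0)=1$ and support in the open ball of radius $1/2$. The functions $\zeta_t=\zeta((\cdot-x_t)/\delta_t)$ have disjoint supports, so $\sum_tu(x_t)\zeta_t$ interpolates $u$.

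By scaling, the squared Sobolev–Slobodeckij norm of $\zeta_t$ of order $(d+1)/2$ on $\mathbb R^d$ is at most $C/\delta_t$. For disjoint supports, the squared norm of a sum is at most twice the sum of the squared norms. Indeed, at most two summands contribute at any pair of points in the Slobodeckij integral. The trace theorem now gives

$$Q_T(u)\le C\sum_tu(x_t)^2/\delta_t .$$

For $a\le1$ we have $\mathbb P(\delta_t<a\mid x_t)\le CTa^D$. Since $D>1$, it follows that $\mathbb E[1/\delta_t\mid x_t]\le C/r$. Finally, $T/r=r^{-d}$. ∎

For the converse, we average the interpolant over the sample.

**Lemma 3.** *(a) There is a deterministic $g$ with $\|g\|_s^2\le\mathbb EQ_T$ and $\|f-g\|^2\le Cr^d\,\mathbb EQ_T$.*

*(b) If $B>0$ and $\mathbb P(Q_T\le B)\ge1/2$, there is a deterministic $g$ with $\|g\|_s^2\le B$ such that, for all $\epsilon>0$,*

$$\|f-g\|^2\le C\Big(r^dB+\frac1T\Big),\qquad \mu(|f-g|>\epsilon)\le C\Big(\frac{r^dB}{\epsilon^2}+\frac1{T\epsilon}\Big).$$

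*Proof.* Consider the indices $\lfloor T/2\rfloor\le t<T$, and let $\Delta_t(x)=\min_{i\le t}|x-x_i|$. The lower bound on the density gives $\mathbb P(\Delta_t(x)>a)\le e^{-cta^D}$. Hence $\mathbb E\Delta_t(x)\le Cr$ for every $x$.

Let $I_t(x)$ be the value of $Q_{t+1}-Q_t$ when $x_{t+1}=x$. The function $g_{t+1}-g_t$ vanishes at $x_1,\dots,x_t$. It is therefore orthogonal to $g_t$ and has squared norm $Q_{t+1}-Q_t$. The Sobolev embedding $|v(x)-v(x')|^2\le C|x-x'|\,\|v\|_s^2$ yields

$$|f(x)-g_t(x)|^2\le C\Delta_t(x)I_t(x).\tag{2}$$

(a) The increments sum to at most $Q_T$, so some $t$ in our range has $\mathbb EI_t(x_{t+1})\le2\,\mathbb EQ_T/T$. Put $g=\mathbb Eg_t$. Jensen's inequality bounds its norm. By (2) and Cauchy–Schwarz, $|f(x)-g(x)|^2\le Cr\,\mathbb EI_t(x)$. Now integrate over $x$, using the independence of $x_{t+1}$ and the identity $r/T=r^d$.

(b) The event $A_t=\{Q_t\le B\}$ has probability at least $1/2$. On every sample,

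$$\sum_t\mathbb 1_{A_t}\min\{Q_{t+1}-Q_t,\,B\}\le2B .$$

So for some $t$ in our range, the function $V(x)=\mathbb E[\min\{I_t(x),B\}\mid A_t]$ satisfies $\int V\,d\mu\le CB/T$.

On $A_t$, comparison with the nearest sample point gives $|g_t|\le1+C\sqrt{\Delta_tB}$. Using this where $I_t>B$, and (2) elsewhere, we obtain

$$|f-g_t|\le C\sqrt{\Delta_t\min\{I_t,B\}}+2\cdot\mathbb 1\{I_t>B\}.$$

Put $g=\mathbb E[g_t\mid A_t]$. Then $\|g\|_s^2\le B$ and $|f-g|\le C\sqrt{rV}+2V/B$. The first estimate follows because $V\le B$, and the second follows from Markov's inequality. ∎

**Proof of Theorem 1.** For every $g$,

$$\Phi_T(f)\le2\|g\|_s^2+2r^{-d}\|f-g\|^2.\tag{3}$$

Lemma 3(a) thus gives $\Phi_T(f)\le C\,\mathbb EQ_T$. Conversely, take $g=f_{\le1/r-1}$. By Lemma 2,

$$\mathbb EQ_T\le2\|g\|_s^2+2\,\mathbb EQ_T(f-g)\le C\Phi_T(f).$$

Lemma 1 completes the first claim. For the second, $L^d\|f_{>L}\|^2\le\Phi_T(f)$ when $T=L^D$, which gives one implication. The other follows by summing over dyadic ranges of degrees, since $d-2\sigma=D\beta>0$. ∎

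We now bring in the noise condition. Let $\gamma$ be the great circle through two independent points with law $\mu$. By rotation invariance, its normalized arc measure averages to $\mu$. A harmonic of degree $\ell$ restricts to a trigonometric polynomial of degree at most $\ell$ on $\gamma$.

Write $\|\cdot\|_\gamma$ for the $L^2$ norm on $\gamma$, and $\mathrm{Lip}_\gamma$ for the Lipschitz constant in arc length. Cauchy–Schwarz on the Fourier coefficients shows that a trigonometric polynomial $v$ of degree at most $L$ satisfies

$$\mathrm{Lip}_\gamma(v)\le CL^{3/2}\|v\|_\gamma.\tag{4}$$

**Lemma 4.** *There is $c_1>0$ with the following property. Let $f\in\mathcal F_\alpha$ with $\alpha>1$. Let $g$ be continuous, with $\|f-g\|\le c_1$ and $\mathbb E\,\mathrm{Lip}_\gamma(g)\le\Lambda$. Then, for $0<\epsilon\le\Lambda$,*

$$\epsilon/\Lambda\le C\big(\epsilon^\alpha+\mu(|f-g|>\epsilon)\big).$$

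*Proof.* The definition of $\mathcal F_\alpha$ gives constants $\epsilon_0,p>0$ such that $\{f>\epsilon_0\}$ and $\{f<-\epsilon_0\}$ both have measure at least $2p$. If $c_1$ is small, then $\{g>0\}$ and $\{g<0\}$ both have measure at least $p$.

With probability at least $p^2$, $g$ has opposite signs at the two points defining $\gamma$, and so it vanishes somewhere on $\gamma$. By Markov's inequality, with probability at least $p^2/2$ this happens and also $\mathrm{Lip}_\gamma(g)\le2\Lambda/p^2$. In that case $|g|\le\epsilon$ on an arc of length $c\epsilon/\Lambda$. Averaging over $\gamma$,

$$c\epsilon/\Lambda\le\mu(|g|\le\epsilon)\le\mu(|f|\le2\epsilon)+\mu(|f-g|>\epsilon).$$

The first term on the right is at most $C\epsilon^\alpha$. ∎

**Lemma 5.** *For every target $f$, every continuous $g$ and every integer $N\ge1$,*

$$\mathbb E\,\mathrm{Lip}_\gamma(g)\le C\big(N+N^{3/2}\|f-g\|+N^{(3-d)/2}\|g\|_s\big).$$

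*Proof.* Let $W$ be the de la Vallée Poussin mean on $\gamma$. It preserves frequencies up to $N$, removes those above $2N$, and has norm at most $3$ on $L^\infty$. Its multipliers lie in $[0,1]$. On $\gamma$, write

$$g=Wf+W(g-f)+(g-Wg).$$

Since $|f|\le1$, Bernstein's inequality gives $\mathrm{Lip}_\gamma(Wf)\le6N$. By (4), the second term contributes at most $CN^{3/2}\|f-g\|$ in expectation.

Split the third term into frequency ranges $(L,2L]$, with $L=N,2N,4N,\dots$. Each piece has norm at most $\|g_{>L}\|_\gamma$, whose expectation is at most $L^{-d/2}\|g\|_s$. Apply (4) and sum, using $d>3$. ∎

Next we construct the extremal targets. Fix a smooth, odd, nondecreasing $\psi$ with $\psi(t)\ge t$ on $[0,1]$ and $\psi(t)=1$ for $t\ge1$. For a large constant $A$, a unit vector $w$ and $t=\langle w,x\rangle$, define

$$f_w^*(x)=\psi\big(A\,\mathrm{sgn}(t)|t|^{1/\alpha}\big),\qquad g_w^N(x)=\psi(Nt),$$

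$$f_w^N(x)=\psi\big(\mathrm{sgn}(t)\max\{A|t|^{1/\alpha},N|t|\}\big).$$

Call $w$ *balanced* if $\mathbb P(\langle w,x\rangle>0)=1/2$. Such a vector exists by continuity, and under $\mu$ every $w$ is balanced.

**Lemma 6.** *Let $w$ be balanced. If $\alpha\le1$, the smooth function $g_w^A$ belongs to $\mathcal F_\alpha$. If $\alpha>1$, then $f_w^*$ and $f_w^N$ belong to $\mathcal F_\alpha$. In that case, for $\epsilon\in(0,1]$, $N=\epsilon^{1-\alpha}$, $1\le a\le d$ and $L\ge1$,*

$$\|g_w^N\|_a^2\le CN^{2a-1},\qquad\|f_w^N-g_w^N\|^2\le C\epsilon^{\alpha+2},\qquad\|(f_w^*)_{>L}\|^2\le CL^{-1-2/\alpha}.$$

*Proof.* The variable $t$ has a bounded density. Both $|f_w^*|$ and $|f_w^N|$ are at least $\min\{1,A|t|^{1/\alpha}\}$, and $|g_w^A|\ge\min\{1,A|t|\}$. This proves membership once $A$ is large.

The derivatives of $g_w^N$ of order $j\ge1$ are $O(N^j)$ and are supported where $|t|\le1/N$. This proves the first estimate for integer $a$. Hölder's inequality extends it to the remaining $a$.

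The functions $f_w^N$ and $g_w^N$ differ only where $N|t|<A|t|^{1/\alpha}$. There $|t|\le C\epsilon^\alpha$ and both functions are $O(\epsilon)$. This proves the second estimate.

For the third, let $v=f_w^*\,\chi(Lt)$, where $\chi$ is smooth, vanishes on $[-\frac12,\frac12]$ and equals one outside $[-1,1]$. Then $\|f_w^*-v\|^2\le CL^{-1-2/\alpha}$. The derivatives of $v$ of order $j\le2$ are $O(|t|^{1/\alpha-j})$ and vanish for $|t|<1/(2L)$. So the Sobolev norm of order two satisfies $\|v\|_2^2\le CL^{3-2/\alpha}$. Finally, $\|(f_w^*)_{>L}\|\le\|f_w^*-v\|+L^{-2}\|v\|_2$. ∎

**Proof of Theorem 2.** Define $\epsilon$ by $\epsilon^{d(\alpha-1)+3}=r^d$. Then

$$T^{\beta_1}=\epsilon^{-D(\alpha-1)},\qquad r^dT^{\beta_1}=\epsilon^{\alpha+2},\qquad T^{-1}=\epsilon^{D(\alpha-1)+3D/d}\le\epsilon^{\alpha+1}.\tag{5}$$

For the upper bound, take $f=f_w^N$ with $N=\epsilon^{1-\alpha}$. Theorem 1, (3) and Lemma 6 give

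$$\mathbb ES_T^2\le C(N^D+r^{-d}\epsilon^{\alpha+2})\le CT^{\beta_1}.$$

For the lower bound, let $B=\eta T^{\beta_1}$ with $\eta\le1$, and suppose that $\mathbb P(Q_T\le B)\ge1/2$. Take $g$ from Lemma 3(b). Since $B\le T$, we have $\|f-g\|^2\le Cr$. Thus, for $T\ge T_0(\eta)$, both $\|f-g\|\le c_1$ and $B\ge1$ hold.

Lemma 5 with $N=\lceil B^{1/D}\rceil\le2/r$ gives

$$\mathbb E\,\mathrm{Lip}_\gamma(g)\le CB^{1/D}=C\eta^{1/D}\epsilon^{1-\alpha}.$$

Lemma 3(b) and (5) give $\mu(|f-g|>\epsilon)\le C\epsilon^\alpha$. Lemma 4 then yields $\eta^{-1/D}\le C$, with $C$ independent of $\eta$. This is false for a small enough constant $\eta$. For that constant,

$$\mathbb P(Q_T\le\eta T^{\beta_1})<1/2\qquad\text{for all }T\ge T_0 .$$

Finally, take $J=\lceil\log_2(1/\delta)\rceil$ disjoint blocks of $\lfloor T/J\rfloor$ inputs. The interpolation costs of the blocks are independent, and $Q_T$ dominates each of them. If $\lfloor T/J\rfloor\ge T_0$, then $Q_T>\eta\lfloor T/J\rfloor^{\beta_1}$ with probability at least $1-\delta$. Otherwise the bound $S_T^2\ge c$ from Lemma 1 suffices. ∎

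**Proof of Theorem 3.** For the upper bound, apply Theorem 1 and Lemma 6 to $f_w^*$, with $\sigma=\frac12+\frac1\alpha$.

For the lower bound, let $\eta\le1$ and suppose that $\mathbb P(Q_T\le\eta T^{\beta_2})\ge1/2$ for all large $T$. Apply Lemma 3(b) and (3) with $T=L^D$. For all large $L$,

$$\|f_{>L}\|^2\le C\big(\eta L^{-1-2/\alpha}+L^{-D}\big)\le C\eta L^{-1-2/\alpha},$$

because $D\ge3>1+2/\alpha$.

Take $L=2^J$ and $g=f_{\le L}$. Split $g$ into dyadic ranges of degrees and apply (4):

$$\mathbb E\,\mathrm{Lip}_\gamma(g)\le C+C\sum_{j<J}2^{3j/2}\|f_{>2^j}\|\le C\sqrt\eta\,L^{1-1/\alpha}.$$

The last inequality holds for large $J$, since $\alpha>1$ makes the initial terms negligible. With $\epsilon=L^{-1/\alpha}$, Chebyshev's inequality gives $\mu(|f-g|>\epsilon)\le C\eta/L$. Lemma 4 now yields $\eta^{-1/2}\le C$, which is false for small $\eta$.

Hence $\mathbb P(Q_T>\eta T^{\beta_2})>1/2$ for infinitely many $T$. It follows that the event $\{\limsup Q_T/T^{\beta_2}\ge\eta\}$ has probability at least $1/2$. This event is invariant under finite permutations of the inputs, so it has probability one by the Hewitt–Savage law. Lemma 1 finishes the proof. ∎

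### A.2 Proofs for Section 4

Let $\omega$ be the density of $\langle w,x\rangle$ under $\mu$. It is bounded, and it is bounded below on $[-\frac12,\frac12]$. For a bounded function $m$ supported in this interval, define

$$\nu_t=\frac1T\,\frac m\omega(\langle w,x_t\rangle),\qquad F_w(m)=\int f_w(x)\,\frac m\omega(\langle w,x\rangle)\,d\mu(x).$$

Then $|F_w(m)|\le\int|m|$. Write $\mathbf f=(f_w(x_t))_{t\le T}$. Given $w$, the variable $\nu^\top\mathbf f$ has mean $F_w(m)$ and variance at most $C\int m^2/T$.

Let $P=[I,\,-I]$ and $K=PHP^\top$. Since $\mathbf f=P\mathbf h$, Cauchy–Schwarz gives

$$(\nu^\top\mathbf f)^2\le S_T^2\cdot\nu^\top K\nu.\tag{6}$$

Moreover, $K_{tt}\le4\max_iH_{ii}$ and $\operatorname{tr}K\le2\operatorname{tr}H$.

**Lemma 7.** *Let $m$ be supported in $[-\rho,\rho]$, with $\rho\le1/2$. Suppose that $\int m(t)t^j\,dt=0$ for $0\le j<d$. Then every bounded rule satisfies*

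$$\mathbb E\,\nu^\top K\nu\le C\Big(\rho^{d-4}\Big(\int|t\,m(t)|\,dt\Big)^2+\frac1T\int m^2\Big).$$

*For rules that only satisfy $\operatorname{tr}H\le T$, the same holds with $1/T$ replaced by $(\log T)/T$.*

*Proof.* Put $a=\int|t\,m(t)|\,dt$, and let $P_\ell$ be the polynomials in (F2). Since the moments of $m$ vanish, we may subtract from $P_\ell$ its Taylor polynomial at zero of degree $0$ or of degree $d-1$. For $\ell\ge1$ this gives

$$\Big|\int mP_\ell\Big|\le Ca\,\ell^{(4-d)/2}\min\{1,(\rho\ell)^{d-1}\}\le Ca\rho^{(d-4)/2}.$$

The integral is zero for $\ell=0$.

Consider the i.i.d. vectors $v_t=(m/\omega)(\langle\cdot,x_t\rangle)\in L^2(\mu)$. They satisfy $\|v_t\|^2\le\tau:=C\int m^2$. By (F2), every unit vector $u$ satisfies $\mathbb E\langle u,v_t\rangle^2\le\lambda:=Ca^2\rho^{d-4}$. Let $G$ be their Gram matrix. Since $K$ does not depend on $w$,

$$\mathbb E_w\,\nu^\top K\nu=\operatorname{tr}(KG)/T^2.$$

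For a bounded rule, (F3) gives $\operatorname{tr}(KG)\le2\pi Z^2$, where

$$Z=\max_{\xi\in\{\pm1\}^T}\Big\|\sum_t\xi_tv_t\Big\|=\sup_{\|u\|\le1}\sum_t|\langle u,v_t\rangle| .$$

By (F4), $(\mathbb EZ^2)^{1/2}\le T\sqrt\lambda+4\sqrt{T\tau}$. This proves the first claim.

If $\operatorname{tr}H\le T$, then $\operatorname{tr}(KG)\le2T\|G\|_{\rm op}$. Symmetrization and (F5) give

$$\mathbb E\|G\|_{\rm op}\le T\lambda+C\big(\tau\log T\cdot\mathbb E\|G\|_{\rm op}\big)^{1/2}.$$

Hence $\mathbb E\|G\|_{\rm op}\le C(T\lambda+\tau\log T)$, which proves the second claim. ∎

For $0<b\le\rho\le1/2$, let $m_b(t)=b^{-1}\mathrm{sgn}(t)\mathbb 1\{|t|\le b\}$. Let $\Pi_\rho m_b$ be its orthogonal projection in $L^2[-\rho,\rho]$ onto the polynomials of degree less than $d$, extended by zero. The two functions have the same moments of order less than $d$.

**Lemma 8.** *For every $w$, $F_w(m_b)\ge c_2b^{1/\alpha}$, where $c_2>0$ is a constant. Moreover, $|\Pi_\rho m_b|\le Cb/\rho^2$.*

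*Proof.* The slab $\{|\langle w,x\rangle|\le b\}$ has measure at least $cb$. By the noise condition, $|f_w|\ge cb^{1/\alpha}$ on at least half of it. The integrand of $F_w(m_b)$ is nonnegative, so the first claim follows.

Let $p_j$ be the orthonormal Legendre polynomials on $[-1,1]$. On $[-\rho,\rho]$,

$$\Pi_\rho m_b(t)=\rho^{-1}\sum_{j<d}p_j(t/\rho)\int m_b(u)\,p_j(u/\rho)\,du .$$

Since $\int m_b=0$ and $\int|u\,m_b(u)|\,du=b$, each integral is $O(b/\rho)$. ∎

**Proof of the lower bound in Theorem 4(a).** Set

$$\epsilon=T^{-1/(D(\alpha-1)+3)},\qquad b=\epsilon^\alpha,\qquad\rho=C_1\epsilon^{\alpha-1},\qquad m=m_b-\Pi_\rho m_b .$$

Then

$$T^{\beta_3}=\epsilon^{-(d-2)(\alpha-1)}=T\epsilon^{\alpha+2}.\tag{7}$$

Fix a large constant $C_1\ge1$, and assume that $T$ is large enough for $\rho\le1/2$. Lemma 8 gives

$$F_w(m)\ge c_2\epsilon-Cb/\rho\ge c_2\epsilon/2,\qquad\int|t\,m(t)|\,dt\le Cb,\qquad\int m^2\le2/b .$$

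By Lemma 7 and (7), $\mathbb E\,\nu^\top K\nu\le C\epsilon^2T^{-\beta_3}$. The conditional variance of $\nu^\top\mathbf f$ obeys the same bound.

If $S_T^2\le\eta T^{\beta_3}$, then (6) forces either $\nu^\top\mathbf f<c_2\epsilon/4$ or $\nu^\top K\nu\ge c\epsilon^2/(\eta T^{\beta_3})$. The inequalities of Chebyshev and Markov give

$$\mathbb P(S_T^2\le\eta T^{\beta_3})\le C(T^{-\beta_3}+\eta).$$

After enlarging $C$, this holds for small $T$ as well. We always have $S_T^2\ge|\mathbf h|^2/\operatorname{tr}H\ge1/4$, so the probability is zero unless $T^{-\beta_3}\le4\eta$. It is therefore at most $C\eta$ in every case. Take $\eta=\delta/C$. ∎

**Proof of the lower bound in Theorem 4(b).** Suppose that $\mathbb ES_T^2\le\eta T^{\beta_4}$ for all $T\ge\bar\rho^{-D}$, where $\bar\rho\le1/2$ is a power of two. Let $b=2^{-J}\bar\rho$ and $\rho_j=2^jb$. Put $u_0=m_b$, and put $u_j=\Pi_{\rho_j}m_b$ for $1\le j\le J$.

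The function $m=u_{j-1}-u_j$ is supported in $[-\rho_j,\rho_j]$ and has the required vanishing moments. It is bounded by $Cb/\rho_j^2$. At the horizon $T=\rho_j^{-D}$, Lemma 7 gives $\mathbb E\,\nu^\top K\nu\le Cb^2\rho_j^{d-4}$. By (6) and Cauchy–Schwarz,

$$|\mathbb E_wF_w(u_{j-1}-u_j)|\le C\big(\eta\,\rho_j^{1+2/\alpha-D}\,b^2\rho_j^{d-4}\big)^{1/2}=C\sqrt\eta\;b\,\rho_j^{1/\alpha-1}.$$

These bounds decrease geometrically in $j$, because $\alpha>1$. Summing them and using Lemma 8,

$$c_2b^{1/\alpha}\le\mathbb E_wF_w(u_0)\le C\sqrt\eta\;b^{1/\alpha}+Cb/\bar\rho .$$

Divide by $b^{1/\alpha}$ and let $J\to\infty$. This gives $\eta\ge c$. ∎

**Proof of the upper bounds in Theorem 4.** For $N\ge1$ and $0<2a<D$, let $k^*$ be the zonal kernel whose squared RKHS norm is

$$\|g\|_*^2=N^{D-2a}\|g\|_a^2+N^{D-2d}\|g\|_d^2 .$$

The harmonics of degree $\ell$ span a space of dimension $O((1+\ell)^{D-1})$. Hence

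$$k^*(x,x)\le CN^{-D}\sum_{j\ge1}j^{D-1}\min\{(j/N)^{-2a},(j/N)^{-2d}\}\le C .$$

Let $K^*$ be its Gram matrix. Take $H$ block diagonal, with both blocks equal to $c(K^*+\mathbf 1\mathbf 1^\top+I)$. This rule is bounded when $c$ is small. For any $g$, decomposing $1\pm f=1\pm g\pm(f-g)$ gives

$$\mathbb E[S_T^2\mid w]\le C\big(1+\|g\|_*^2+T\|f-g\|^2\big).$$

For (a), take $\epsilon$ as in (7), $N=\epsilon^{1-\alpha}$, $a=1$, $f=f_w^N$ and $g=g_w^N$. By Lemma 6, the right-hand side is at most $C(N^{d-2}+T\epsilon^{\alpha+2})\le CT^{\beta_3}$.

For (b), take $N=T^{1/D}$, $2a=2+1/\alpha$, $f=f_w^*$ and $g=f_{\le N}$. Here $1+2/\alpha<2a<3\le D$. The tail estimate in Lemma 6 gives $\|g\|_{a'}^2\le CN^{2a'-1-2/\alpha}$ for $a'\in\{a,d\}$. So the right-hand side is at most $CN^{D-1-2/\alpha}=CT^{\beta_4}$. ∎

**Proof of Theorem 5.** By the second claim of Lemma 7, the lower bound proof for Theorem 4(a) also applies to rules with trace $T$. One only replaces $T$ by $T/\log T$ in the choice of $\epsilon$ and in the conclusion.

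Apply this to $H'=H(I+H)^{-1}$, rescaled to have trace $T$. We have $\operatorname{tr}H'\le L_H$ and

$$\mathbf h^\top H'^{-1}\mathbf h=S_T^2+|\mathbf h|^2\le S_T^2+T.$$

Thus, with probability at least $1-\delta$,

$$L_H(1+S_T^2/T)\ge z:=c\,\delta\,(T/\log T)^{\beta_3},$$

where $c$ is small enough that $z\le T$. If $S_T^2\le T$, then $L_H^2\ge z^2/4$. Otherwise $L_HS_T^2\ge Tz/2\ge z^2/2$. ∎

### A.3 Ancillary results

Besides the classical Sobolev embedding and trace theorems, we used the following results.

**(F1)** [19, Corollary 3]. For $n\ge3$ and all large $\ell$, the eigenvalue of $\Theta_n(\langle x,x'\rangle)$ on the harmonics of degree $\ell$ lies between two positive multiples of $\ell^{-d}$.

**(F2)** [20, Chapter 2]. Let $P_\ell=P_{\ell,d}$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$, normalized by $P_\ell(1)=1$. The integral operator with kernel $v(\langle x,x'\rangle)$ has eigenvalue $\int vP_\ell\,\omega$ in degree $\ell$. For $\ell\ge1$, $|t|\le1/2$ and $j\le d$,

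$$|P_\ell^{(j)}(t)|\le C\ell^{\,j-(d-2)/2}.$$

The case $j=0$ is the standard interior bound. The other cases follow from $P_{\ell,d}'=\frac{\ell(\ell+d-2)}{d-1}P_{\ell-1,d+2}$.

**(F3)** Grothendieck's inequality for semidefinite matrices [21]. If $G,K\succeq0$ and $K_{tt}\le1$ for all $t$, then $\operatorname{tr}(KG)\le\frac\pi2\max_{\xi\in\{\pm1\}^T}\xi^\top G\xi$.

**(F4)** Symmetrization and contraction [22, Lemma 6.3 and Theorem 4.12]. For independent bounded random vectors $v_t$ in a separable Hilbert space,

$$\mathbb E\sup_{\|u\|\le1}\Big|\sum_t\big(|\langle u,v_t\rangle|-\mathbb E|\langle u,v_t\rangle|\big)\Big|^2\le16\sum_t\mathbb E\|v_t\|^2 .$$

**(F5)** Rudelson's inequality [23], applied in the span of fixed vectors $v_1,\dots,v_T$. For independent uniform signs $\xi_t$,

$$\mathbb E\Big\|\sum_t\xi_t\,v_t\otimes v_t\Big\|_{\rm op}\le C\sqrt{\log T}\,\max_t\|v_t\|\,\Big\|\sum_tv_t\otimes v_t\Big\|_{\rm op}^{1/2}.$$

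The last lemma proves the remark that closes Section 3. It uses the notation of [1].

**Lemma 9.** *Run Algorithm 1 of [1] with an input $S\ge\sqrt2S_T$. On the event $\mathcal E$ of its analysis, $N_T\ge\min\{T,S^2\}$.*

*Proof.* Before round $t$, we have $Z_{t-1}=I+X^\top X$ and $b_{t-1}=X^\top Y$, where the rows of $X$ are the queried features and $Y\in\{0,1\}^{N_{t-1}}$. Hence $\|b_{t-1}\|_{Z_{t-1}^{-1}}^2\le N_{t-1}$. If $N_{t-1}\le S^2$, then $\sqrt{N_{t-1}}\le\gamma_{t-1}$, and so

$$U_{t,a_t}\le\big(\sqrt{N_{t-1}}+\gamma_{t-1}\big)\|\phi(x_{t,a_t})\|_{Z_{t-1}^{-1}}\le B_t .$$

On $\mathcal E$ we also have $U_{t,a_t}\ge1/2$, by [1, Lemma 6]. Thus $|U_{t,a_t}-1/2|\le B_t$, and the label is queried. ∎
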